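# The limits of ignorance in the inverse kinetic Ising model: an $N^3$ threshold for recovering a coupling from two spins

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data is needed to separate a direct coupling from hidden common input in the kinetic Ising model with $N$ spins, fully asymmetric Gaussian couplings and no external field. Between $2$ and $N^{o(1)}$ spins are recorded for $N^\gamma$ steps in total, in independent trials of diverging but subpolynomial length, each following an unrecorded transient. At every coupling strength, the normalized Bayes error of a coupling between two recorded spins tends to $1$ for $\gamma<1$, to an explicit constant $\lambda^4$ for $1<\gamma<3$, and to $0$ for $\gamma>3$. Throughout the middle regime, no method asymptotically improves on ignoring the hidden units and rescaling. In the last regime, an explicit formula recovers the coupling from its two endpoints alone. For a fixed number of recorded spins and sufficiently weak couplings, the same law holds for one uninterrupted stationary record.

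## 1 Introduction

Recordings of neural circuits keep growing, yet they still cover a minute part of the network that drives the recorded cells. It is an old question whether the correlation between two spike trains reflects a connection or input shared from unrecorded cells [3]. A standard setting for this question is the kinetic Ising model, in which $N$ spins $s_i(t)=\pm1$ are updated in parallel according to

$$p(s_i(t)\mid h_i(t))=\frac{1+s_i(t)\tanh h_i(t)}2,\qquad h_i(t)=\sum_jJ_{ij}s_j(t-1).\tag{1}$$

We take all $J_{ij}$ independent and normal, with mean zero and variance $g^2/N$. Only $P$ spins are visible, and $\mathbf J_{\sigma\sigma}$ denotes the couplings among the hidden ones.

Dunn and Battistin [1] applied the mean field inversion of Mézard and Sakellariou [2] to the visible spins as though nothing were hidden. They found a systematic error, which is a rescaling and can be undone. They also found a non-systematic error, of relative variance about $g^4$ for weak couplings, which stops decreasing as data accumulate. Their analysis leaves open whether this floor belongs to the method or to the data.

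Other work has inferred the hidden states approximately [4, 5] or computed how they distort effective interactions [6]. Positive results exist in different models. Graphs of certain linear diffusions can be learned locally [7]. Nonlinear responses [8] and non-Gaussian noise [9] can expose common input, an idea we also use. In continuous time, Wakhloo and Mizera [10] extract connections from high-frequency pair correlations, which have no counterpart in (1). Cavity and diagrammatic calculations [10–14] find that random nonlinear networks have the covariances of a linear network, and that cumulants of $n$ distinct units scale as $N^{(1-n)/2}$. We prove the versions of these two facts that we need. To our knowledge, none of these works determines the best possible error for (1) as a function of data length.

A *trial* starts from a uniformly random state. Nothing is recorded before time $t_0=\lceil\log^2N\rceil$, and the visible spins are then recorded for $T$ steps. Trials are independent given $\mathbf J$, and $L$ is the total number of recorded steps. With $Z$ standard normal, put

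$$a=\mathbb E\tanh'(gZ),\qquad a_3=\mathbb E\tanh'''(gZ),\qquad \lambda=ag=\mathbb E[Z\tanh(gZ)]<\sqrt{2/\pi}.\tag{2}$$

For two visible spins $1$ and $2$, the normalized Bayes error is

$$\mathcal E_N=\frac N{g^2}\,\mathbb E\big(J_{12}-\mathbb E[J_{12}\mid\text{data}]\big)^2.\tag{3}$$

**Theorem 1.** *Fix any $g>0$. Let $2\le P\le N^{o(1)}$, $T\to\infty$, $T\le N^{o(1)}$ and $L=N^{\gamma+o(1)}$. Then*

$$\lim_{N\to\infty}\mathcal E_N=\begin{cases}1,&0<\gamma<1,\\ \lambda^4,&1<\gamma<3,\\ 0,&\gamma>3.\end{cases}\tag{4}$$

*The limits are unchanged if $\mathbf J_{\sigma\sigma}$ is added to the data.*

**Theorem 2.** *For every fixed $P\ge2$ there is $g_P>0$ such that, for $0<g<g_P$, (4) also holds for one stationary record of length $L=N^{\gamma+o(1)}$.*

The mechanism can be read from the delayed correlations $C_{ij}(\tau)=\langle s_i(t+\tau)s_j(t)\rangle$. For fixed $P$, ignoring the hidden spins amounts at leading order to reporting

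$$C_{12}(1)\simeq aJ_{12}+a^2\Sigma_{12}(1),\tag{5}$$

where $\Sigma$ is the covariance of the hidden input. The factor $a$ is the systematic error and the second term is the non-systematic one. We show that, to accuracy about $N^{-3/2}$, pair correlations carry all the information on $J_{12}$, and that they cannot separate these two terms. Four-point cumulants, which have size $N^{-3/2}$, can.

The next three sections develop an expansion to this accuracy. Sections 5 and 6 prove Theorem 1, and Section 7 proves Theorem 2.

## 2 The hidden population

We first fix conventions. The average over the dynamics at fixed $\mathbf J$ is $\langle\cdot\rangle$, and $\mathbb E$ also averages over $\mathbf J$. Times run up to a horizon $N^{o(1)}$ that we may choose freely. We write $X\prec y$, or $X=O_\prec(y)$, if $\|X\|_{L^p}\le N^{o(1)}y$ for each fixed $p$, uniformly in sites and times. Such bounds survive finite products and sums of $N^{o(1)}$ terms. Constants in $O(\cdot)$ do not depend on $N$ or on times.

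A *point* is a pair $\alpha=(k,t)$. A *local function* is a fixed smooth function of $(h_\alpha,s_\alpha)$ with polynomially bounded derivatives. Under the reference law $\mathbb E_0$ the points are independent, $h_\alpha\sim\mathcal N(0,g^2)$, $s_\alpha$ follows (1), and initial spins are uniform.

Deleting $N^{o(1)}$ spins gives a network of the same kind, with $g$ changed by $N^{-1+o(1)}$. Our estimates are locally uniform in $g$, so they also apply to such networks, and in particular to the isolated hidden population.

Run a fixed number of replicas with the same $\mathbf J$, and let $\omega_k$ collect all their fields and spins at site $k$. A *mean* is a variable $m_\phi=N^{-1}\sum_k\phi(\omega_k)$ with $\mathbb E_0\phi=0$ and $|\phi|\le N^{o(1)}(1+|h|)^{O(1)}$.

**Lemma 1.**

1. *For each $\varepsilon>0$ there is $c>0$ with $\mathbb P(|m_\phi|>N^{-1/2+\varepsilon})\le e^{-N^c}$ for large $N$.*
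2. *Under $\mathbb E$, a joint cumulant of $n\ge2$ means is $\prec N^{1-n}$.*
3. *For $t\ne t'$, $\mathbb E\langle\mathbf s(t)\cdot\mathbf s(t')/N\rangle^2\prec N^{-2}$.*

*Proof.* We integrate out the couplings, as in [15], and then use loop equations in the spirit of [16]. Let $x,y$ label pairs (replica, positive time), and let $x^-$ be the preceding time in the same replica. Put

$$q_{xy}=\frac{\mathbf s^{x^-}\!\cdot\mathbf s^{y^-}}N-\delta_{xy},\qquad r_{xy}=\frac{\mathbf h^x\cdot\mathbf h^y}{Ng^2}-\delta_{xy}.$$

Let $\rho_q$ be the law of one site with fields $\mathcal N(0,g^2(I+q))$ and spins drawn from them by (1). The rows of $\mathbf J$ are independent Gaussians, so on the event $q=q_0$ the law of $(\omega_k)$ coincides with $\rho_{q_0}^{\otimes N}$.

(1) There are only $\exp(N^{o(1)})$ values of $q_0$. Truncation, Hoeffding's inequality and a union bound give $|m_\phi-\rho_q(\phi)|\le N^{-1/2+\varepsilon}$ outside an event of the stated probability. The Hermite expansion gives $|\rho_q(s^xs^y)|\le|q_{xy}|\,\mathbb E\tanh^2(gZ)$ for $x\neq y$, and initial spins are independent of everything under $\rho_q$. Since $\mathbb E\tanh^2(gZ)<1$, we get $\max|q_{xy}|=O(N^{-1/2+\varepsilon})$. Finally, Cauchy–Schwarz gives $|\rho_q(\phi)|\le N^{o(1)}\max|q_{xy}|$.

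(2) For small $q$, the density relative to $\mathbb E_0$ is $e^{NU}$, where

$$U=-\tfrac12\log\det(I+q)-\tfrac12\operatorname{tr}\big[((I+q)^{-1}-I)(I+r)\big]=\sum_{x<y}\big(q_{xy}r_{xy}-\tfrac12q_{xy}^2\big)+\dots\tag{6}$$

and the omitted terms are at least cubic. Let $m=N^{-1}\sum_k\Phi(\omega_k)$ list $q$, $r$ and the given means. Exchange $\omega_k$ with an independent $\omega'\sim\rho_0$, and put $\Delta_k=\Phi(\omega')-\Phi(\omega_k)$. This gives $\mathbb E[m\,e^{N\zeta\cdot m}]=\mathbb E[\Pi\,e^{N\zeta\cdot m}]$ with

$$\Pi=\frac1N\sum_k\mathbb E_{\omega'}\,\Phi(\omega')\exp\big(\zeta\cdot\Delta_k+NU(m+\Delta_k/N)-NU(m)\big).\tag{7}$$

We use only finitely many Taylor coefficients in $\zeta$. We make the exchange on the invariant event where $\Phi(\omega_k)$, $\Phi(\omega')$ and $N^{-1/2}\sum_{l\ne k}\Phi(\omega_l)$ are at most $N^\varepsilon$. By part 1 and Taylor's formula, up to any prescribed power of $1/N$ we may replace $\Pi$ by a polynomial in $\zeta$, $1/N$ and means, with coefficients at most $N^{o(1)}$. It has no constant term. Its part linear in $\zeta$ and the means is

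$$\mathbb E_0[\Phi\Phi^\top]\zeta+\mathsf Am,\qquad \mathsf A=\mathbb E_0[\Phi\Phi^\top]U''(0).$$

Let $(Sq)_{xy}=q_{x^-y^-}$, read as zero when undefined. On the off-diagonal entries, $I-\mathsf A$ acts by

$$(q,r)\mapsto\big((1-\lambda^2S)q-(r-q),\ (1-\lambda^2S^\top)(r-q)\big),$$

and $\mathsf Am$ depends on no other entry of $m$. As $\|S\|\le1$ and $\lambda<1$, we have $\|(I-\mathsf A)^{-1}\|\prec1$.

Let $w_n$ denote $N^{n-1}$ times a cumulant of $n$ means. Part 1 gives $w_1\prec N^{-1/2}$. It also gives the case $k=2$ of the claim that $w_n\prec N^{(n-k)_+/2}$ for all $n\geq2$. Assume this claim for some $k\ge2$, and let $n>k$.

Divide our identity by $\mathbb Ee^{N\zeta\cdot m}$ and differentiate $n-1$ times at zero. Each term on the right is a joint cumulant of one product of means with at most $n-1$ entries of $Nm$. Expand it over partitions in which every block meets the product. A block with $e\ge1$ factors of the product and $j$ entries of $Nm$ contributes

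$$N^{1-e}w_{e+j}\prec N^{(1-e)/2+(j+1-k)_+/2},$$

and a block with $j=0$ is $\prec N^{-1/2}$. Every term is therefore $\prec N^{(n-k-1)/2}$, except for a single block with $e=1$, $j=n-1$ and no factor $1/N$. That is the term $\mathsf Am$. Inverting $I-\mathsf A$ proves the claim for $k+1$, and part 2 follows by induction.

(3) The identities for $n=1,2$ now give $\mathbb Em\prec N^{-1}$ and $(I-\mathsf A)N\operatorname{Cov}(m)=\mathbb E_0[\Phi\Phi^\top]+O_\prec(N^{-1})$. On the off-diagonal entries of $(q,r)$, both $\mathsf A$ and $\mathbb E_0[\Phi\Phi^\top]$ are block diagonal in the pair of replicas. An overlap within replica 1 and an overlap within replica 2 thus have covariance $\prec N^{-2}$. ∎

A *contraction* is obtained by multiplying finitely many cumulant tensors of local functions under $\langle\cdot\rangle$, identifying some site indices, and summing over all site indices. It is *connected* if the shared indices link all the tensors.

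**Lemma 2.** *A connected contraction $X$ satisfies $X\prec N$ and $X-\mathbb EX\prec N^{1/2}$.*

*Proof.* Good's formula [17] states that, for independent copies $Y^{(r)}$ of a random vector,

$$\kappa(Y_1,\dots,Y_n)=\frac1n\Big\langle\prod_{j=1}^n\sum_{r=1}^ne^{2\pi ir/n}Y_j^{(r)}\Big\rangle .$$

Use separate replicas for each tensor. Then $X$ is a constant times the average of a product of sums $\sum_k\phi(\omega_k)$, one for each index. By connectedness, a proper nonempty subproduct contains some but not all factors of some tensor. Cyclically permuting that tensor's replicas multiplies the subproduct by a nontrivial root of unity, so its average vanishes.

Hence the $p$-th cumulant of $X$ over $\mathbf J$ is a constant times the joint cumulant, under $\mathbb E$, of all the sums in $p$ copies of this construction. By Lemma 1 it is $\prec N$ for every $p$. ∎

## 3 The visible spins

For any network, correlations and responses are generated by the even function

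$$W(\vartheta,\eta)=\log\Big\langle\prod_\alpha G_\alpha\Big\rangle,\qquad G_\alpha=e^{\vartheta_\alpha s_\alpha}\frac{p(s_\alpha\mid h_\alpha+\eta_\alpha)}{p(s_\alpha\mid h_\alpha)}.\tag{8}$$

Its nonzero second derivatives at zero are $\mathbf C(t,t')=\langle\mathbf s(t)\mathbf s(t')^\top\rangle$ and $\boldsymbol\chi(t,t')=\langle\mathbf s(t)\hat{\mathbf s}(t')^\top\rangle$, where $\hat s=s-\tanh h$. The latter vanishes for $t<t'$.

A superscript $\sigma$ refers to the isolated hidden population. Let $\mathbf u_i$ and $\mathbf v_i$ be the couplings from visible spin $i$ to the hidden spins and from them to $i$. Let $\mathbb E'$ average over all couplings except $\mathbf J_{\sigma\sigma}$.

Clamp the visible spins to a real array $s$, and write $\langle\cdot\rangle_s$ for the hidden dynamics that results. The visible fields then have generating function

$$\Psi(\theta,s):=\log\langle e^{\theta\cdot h}\rangle_s-\tfrac{g^2}2|\theta|^2=W^\sigma(\vartheta,\eta)+\sum_{i,j,t}\theta_i(t)J_{ij}s_j(t-1)-\tfrac{g^2}2|\theta|^2,\tag{9}$$

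where $\vartheta(t)=\sum_i\mathbf v_i\theta_i(t+1)$ and $\eta(t)=\sum_i\mathbf u_is_i(t-1)$. Expand $\Psi=\Psi_2+\Psi_4+\cdots$ by degree, and write $\Psi_2=\frac12\sum\Sigma_{\alpha\beta}\theta_\alpha\theta_\beta+\sum R_{\alpha\beta}\theta_\alpha s_\beta$. For $\alpha=(i,t)$ and $\beta=(j,t')$,

$$\begin{aligned}\Sigma_{\alpha\beta}&=\mathbf v_i^\top\mathbf C^\sigma(t-1,t'-1)\mathbf v_j-g^2\delta_{\alpha\beta},\\ R_{\alpha\beta}&=J_{ij}\delta_{t,t'+1}+\mathbf v_i^\top\boldsymbol\chi^\sigma(t-1,t'+1)\mathbf u_j.\end{aligned}\tag{10}$$

Coefficient by coefficient,

$$\Psi_n-\mathbb E'\Psi_n\prec N^{(1-n)/2},\qquad\mathbb E'\Psi_n\prec N^{1-n/2},\qquad\mathbb E'\Psi_2\prec N^{-1/2}.\tag{11}$$

Indeed, Wick's theorem writes the mean of a coefficient from $W^\sigma$ as $N^{-n/2}$ times connected contractions. It writes the centered moment of order $2p$ as $N^{-np}$ times contractions with at most $p$ components. Lemma 2 applies to both. The last bound follows from Lemma 1.

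Let $\mathcal U$ be the linear map on polynomials that replaces each $\theta_\alpha^n$ by $g^{-n}\mathrm{He}_n(h_\alpha/g)$, where $\mathrm{He}_n$ is the Hermite polynomial. Let $d$ be the number of visible points.

**Lemma 3.** *Put $\mathcal D=\mathcal U(1+\Psi_2+\frac12\Psi_2^2+\Psi_4+\frac16\Psi_2^3+\Psi_2\Psi_4)$. If $F$ is a product of a fixed number of visible local functions, and $s$ is any visible history, then*

$$\langle F\rangle=\mathbb E_0[F\mathcal D]+O_\prec(N^{-2}),\qquad 2^d\,\mathbb P(s\mid\mathbf J)=\mathbb E_0[\mathcal D\mid s]+O_\prec(N^{-2}),\tag{12}$$

*uniformly in $s$.*

*Proof.* Fix $s$ and set $f(h)=F(h,s)\prod_\alpha(1+s_\alpha\tanh h_\alpha)$, with the product over positive times. Then $\langle F\rangle=2^{-d}\sum_s\langle f\rangle_s$, and for $F=1$ we have $\langle f\rangle_s=2^d\mathbb P(s\mid\mathbf J)$. With $\xi$ standard normal, interpolate by

$$Y(z)=\mathbb E_\xi\big\langle f\big(zh+\sqrt{1-z^2}\,g\xi\big)\big\rangle_{zs},\qquad0\le z\le1.$$

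The Taylor series of $Y$ at zero is $\mathbb E_\xi[(e^{\Psi(z\partial,zs)}f)(g\xi)]$. This holds for exponential $f$ by (9), which determines the coefficients for every $f$. In view of (11) and Gaussian integration by parts, it suffices to prove $Y^{(8)}(z)\prec N^{-2}$.

For even $p$, write $\mathbb E\prod_{r\le p}Y(z_r)$ as an average over $p$ isolated hidden replicas, weighted by their likelihood ratios. Given the replicas, the remaining Gaussian integrals factor as $I(z)\Lambda(z)$, where $\Lambda$ comes from $\mathbf u$. We work on the events of Lemma 1(1).

The factor $I$ is the expectation of the product of $p$ copies of $f$ under a centered Gaussian with covariance $g^2I+\Delta(z)$. Each entry of $\Delta$ is $z_rz_{r'}O_\prec(N^{-1/2})+z_r^2z_{r'}^2O(P/N)$. Its derivatives of order $j\geq1$ are thus $\prec N^{-j/4}$.

Differentiating in the covariance differentiates $f$. Any fixed derivative of $f$ is at most a polynomial times $\prod_\alpha(1+s_\alpha\tanh h_\alpha)$, and this product turns the Gaussian with $\Delta=0$ into a product probability measure. The two Gaussian densities differ by a factor of at most 2 on $|h|\le N^{1/8}$, and the complement is negligible. So derivatives of $I$ of order $j$ in $z$ are $\prec N^{-j/4}$.

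The other factor is $\Lambda=\exp\sum_k\mathcal L(z/\sqrt N;\omega_k)$, where $e^{\mathcal L}$ is the likelihood ratio at site $k$, averaged over its couplings from the visible spins. The function $\mathcal L$ is even, vanishes at zero, and has derivatives at most $N^{o(1)}$ in the range used. Since $\mathbb E_0e^{\mathcal L}=1$, its Hessian at zero is centered under $\mathbb E_0$. The quadratic part of $\log\Lambda$ therefore has means as coefficients. The remainder has derivatives of order $j$ that are $\prec N^{1-\max(j,4)/2}$. So derivatives of $\Lambda$ of order $j$ are also $\prec N^{-j/4}$.

Off the good events all these derivatives are at most $\exp(N^{o(1)})$, which is harmless. Differentiating eight times in each $z_r$ gives $\mathbb EY^{(8)}(z)^p\prec N^{-2p}$. ∎

It is convenient to read (12) in diagrams. The functional $\tilde{\mathbb E}[\cdot]=\mathbb E_0[\prod G_\alpha\,\mathcal U(\cdot)]/\mathbb E_0\prod G_\alpha$ factorizes over points. Up to $O_\prec(N^{-2})$, derivatives of $W$ at visible points are those of

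$$\sum_\alpha\log\mathbb E_0G_\alpha+\log\tilde{\mathbb E}e^{\Psi},$$

expanded to degree six. The last logarithm is a sum of joint cumulants of monomials of $\Psi$. Call a monomial of $\Psi_2$ an *edge* and one of $\Psi_4$ a *quartic*. A collection of monomials contributes only if:

- it is connected;
- it touches every differentiated point;
- its degree at each point has the parity of the number of derivatives there.

Its value is the product of its coefficients times a bounded weight depending only on its shape. We need at most three edges, or one quartic with at most one edge.

## 4 The pair correlations

Call a time *late* if it exceeds a given sequence $t_1\gg\log N$. Shifts by $O(\log N)$ merely change $t_1$. Put $\mathbf M=a\mathbf J$, $n_0=\lceil10\log N/\log(1/\lambda)\rceil$ and

$$\mathbf C_*=(1-\lambda^2)\sum_{n=0}^{n_0}\mathbf M^n(\mathbf M^\top)^n.$$

**Lemma 4.** *For late $t$ and $\tau\ge0$, in Frobenius norm,*

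$$\|\mathbf C(t,t-\tau)-\mathbf M^\tau\mathbf C_*\|_F+\|\boldsymbol\chi(t,t-\tau)-a\mathbf M^\tau\|_F\prec\lambda^\tau+N^{-1/2}.$$

*Replacing $t$ by another late time changes $\mathbf C$ and $\boldsymbol\chi$ by $O_\prec(N^{-1/2})$ in this norm.*

*Proof.* Let $\alpha=(k,t)$, and let $F$ be an odd local function at a different point $(l,t')$ with $t'\le t$. Apply Lemma 3 with visible set $\{k,l\}$ and horizon $t$, so that $s_\alpha$ does not occur in $\Psi$. The function $\tanh h-ah$ is orthogonal to polynomials of degree at most two, so only monomials containing $\theta_\alpha^3$ contribute to

$$\langle(\tanh h_\alpha-ah_\alpha)F\rangle=\tfrac12a_3\Sigma_{\alpha\alpha}\langle h_\alpha F\rangle+O_\prec(N^{-3/2}+\delta_{kl}N^{-1}).$$

Here the relevant quartics have zero $\mathbb E'$-mean when $k\ne l$. Likewise, up to $O_\prec(N^{-1})$, we have $\langle h_\alpha^2\rangle=g^2+\Sigma_{\alpha\alpha}$ and $\langle\tanh'h_\alpha\rangle=a+\frac12a_3\Sigma_{\alpha\alpha}$.

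Define diagonal matrices by $A_k(t)=a+\frac12a_3(\langle h_k(t)^2\rangle-g^2)$ and $D_k(t)=1-A_k(t)^2\langle h_k(t)^2\rangle$. For $t'<t$, with Frobenius errors $O_\prec(N^{-1/2})$, we obtain the equations of [2] and their analogue for responses:

$$\begin{aligned}\mathbf C(t,t')&\simeq\mathbf A(t)\mathbf J\mathbf C(t-1,t'),&\mathbf C(t,t)&\simeq\mathbf A(t)\mathbf J\mathbf C(t-1,t-1)\mathbf J^\top\mathbf A(t)+\mathbf D(t),\\ \boldsymbol\chi(t,t')&\simeq\mathbf A(t)\mathbf J\boldsymbol\chi(t-1,t'),&\boldsymbol\chi(t,t)&\simeq\mathbf A(t).\end{aligned}\tag{13}$$

Bai and Yin [18] proved that $\limsup_N\|\mathbf M^k\|\le(k+1)\lambda^k$ almost surely for each fixed $k$. Gaussian concentration and submultiplicativity give $\|\mathbf M^n\|=O_\varepsilon((\lambda+\varepsilon)^n)$ for all $n$, except with exponentially small probability. Thus $\|\mathbf M^n\|\prec\lambda^n$ for $n=O(\log N)$.

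Since $\mathbf A-a$ and $\mathbf D-(1-\lambda^2)$ are $O_\prec(N^{-1/2})$, a product of $n\le n_0$ factors $\mathbf A(t)\mathbf J$ equals $\mathbf M^n+O_\prec(\lambda^nN^{-1/2})$ in operator norm. Iterating (13) for up to $n_0$ steps proves the first claim.

The matrices $\mathbf C^\sigma(t,t)$ at two late times now differ by a matrix with zero diagonal and Frobenius norm $\prec1$. By (10), $\Sigma_{\alpha\alpha}$ changes by $O_\prec(N^{-1})$, and so do $\mathbf A$ and $\mathbf D$. Comparing the two iterations of (13) proves the second claim. ∎

For $\mathbf X=\mathbf J/g$ and exponents of size $O(\log N)$,

$$N^{-1}\operatorname{tr}\mathbf X^k(\mathbf X^\top)^l\mathbf X^m(\mathbf X^\top)^n=\delta_{k+m,l+n}\big(1+\min(k,l,m,n)\big)+O_\prec(N^{-1}).\tag{14}$$

To see this, note that all subwords have norm $\prec1$. By the Gaussian Poincaré inequality, their normalized traces fluctuate by $O_\prec(N^{-1})$. Now integrate by parts in the first letter. Up to such errors, a nontrivial single power has normalized trace $0$, and then $\mathbf X^k(\mathbf X^\top)^l$ has normalized trace $\delta_{kl}$. The value at $(k,l,m,n)$ is the value at $(k-1,l,m,n-1)$ plus $1_{k\le l}\delta_{k+m,l+n}$. Summing this recursion gives (14).

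Fix $0<\delta<1/2$, and let $\tau_*$ be the largest integer with $\lambda^{\tau_*}\ge N^{-1+\delta}$. For $\tau\le\tau_*$, let $\Sigma_{ij}(\tau)$ and $R_{ij}(\tau)$ be the coefficients (10) at $\alpha=(i,t_0)$, $\beta=(j,t_0-\tau)$, centered under $\mathbb E'$. Thus $R_{ij}(0)=0$ and $R_{ij}(1)=J_{ij}$.

A centered quadratic form in $(\mathbf u,\mathbf v)$ with matrix $\mathbf B$ has conditional $L^p$ norm $O_p(\|\mathbf B\|_F/N)$. The coefficient of an edge with lag $\tau$ and a late endpoint therefore has the following properties.

**(E1)** Its centered part is $\prec\lambda^\tau N^{-1/2}+N^{-3/2}$. For $\tau\le\tau_*$, that part equals $\Sigma_{ij}(\tau)$ or $R_{ij}(\tau)$ up to $O_\prec(N^{-3/2})$. This follows from Lemma 4.

**(E2)** Its $\mathbb E'$-mean has $L^2$ norm at most $N^{-1+o(1)}$, by Lemma 1(3). Interpolating with (11), its $L^6$ norm is at most $N^{-2/3+o(1)}$.

**(E3)** By Lemma 4 and (14), the variances under $\mathbb E'$ are

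$$\operatorname{var}\big(aR_{ij}(\tau)\big)\simeq\frac{\lambda^{2\tau}}N\quad(\tau\ge1),\qquad\operatorname{var}\big(a^2\Sigma_{ij}(\tau)\big)\simeq\frac{\lambda^4}{1-\lambda^4}\frac{\lambda^{2\tau}}N,\tag{15}$$

doubled for $\Sigma_{ii}(0)$. Here we used $(1-\lambda^2)^2\sum_{k,m}\lambda^{2k+2m}(1+\min(k,m))=(1-\lambda^4)^{-1}$. Coefficients that differ in type, sites or lag are uncorrelated, apart from $\Sigma_{ij}(0)=\Sigma_{ji}(0)$. The errors in these covariances are $O_\prec(N^{-3/2})$ at all lags. For lags up to $\tau_*$ they are $O_\prec(N^{-\delta})$ after normalization by (15).

In particular, writing $\ell(\tau)=\lambda^\tau+N^{-1/10}$,

$$\|\text{edge coefficient}\|_{L^6}=O\big(N^{-1/2}\ell(\tau)\big).\tag{16}$$

**Lemma 5.** *Let $\mathbf x$ list the distinct nonzero $\Sigma_{ij}(\tau)$ and $R_{ij}(\tau)$ with $\tau\le\tau_*$, normalized by (15). Given $\mathbf J_{\sigma\sigma}$, the total variation distance from $\mathbf x$ to a standard normal vector tends to zero in probability.*

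*Proof.* We use the Malliavin–Stein method [19]. The vector has dimension $N^{o(1)}$. Each $x_\mu$ is a centered linear or quadratic form in a standard normal vector, and its Hessian has norm $\prec N^{-\delta}$ by Lemma 4.

Put $w_\mu=\nabla x_\mu/\deg x_\mu$, so that $\mathbb E'[w_\mu\cdot\nabla F]=\mathbb E'[x_\mu F]$. The matrix $\Gamma_{\mu\mu'}=w_\mu\cdot\nabla x_{\mu'}$ has mean $\operatorname{Cov}(\mathbf x)$ and gradient $\prec N^{-\delta}$. By the Poincaré inequality, $\Gamma=I+O_\prec(N^{-\delta})$.

Let $\psi$ be a smooth cutoff in $\|\Gamma-I\|_F$, equal to 1 below $1/4$ and to 0 above $1/2$, and set $H=\psi\Gamma^{-1}$. For a smooth vector field $\varphi$,

$$\mathbb E'[\psi\operatorname{div}\varphi(\mathbf x)]=\sum_{\mu,\mu'}\mathbb E'\big[\varphi_\mu(\mathbf x)(H_{\mu\mu'}x_{\mu'}-w_{\mu'}\cdot\nabla H_{\mu\mu'})\big].$$

Hence $\mathbb E'[\psi(\operatorname{div}\varphi-\mathbf x\cdot\varphi)]\prec N^{-\delta}\|\varphi\|_\infty$, uniformly in $\varphi$. For smooth $|f|\le1$, take $\varphi=-\int_0^\infty\nabla P_tf\,dt$, with $P_t$ the Ornstein–Uhlenbeck semigroup. Then $\|\varphi\|_\infty\le2$, and $\operatorname{div}\varphi-\mathbf x\cdot\varphi$ is $f$ minus its Gaussian mean. ∎

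## 5 The non-systematic error below $N^3$

We can now show that only pair correlations matter below the threshold. Take the horizon $2t_0+T$.

By (11) and (12), the density of a recorded trial relative to uniform spins is an even polynomial of degree four, up to $O_\prec(N^{-3/2})$. Its quadratic coefficients are the pair correlations. Each quartic coefficient is the sum of the three products of pair correlations, plus a term from $\mathbb E'\Psi_4$ that depends only on $\mathbf J_{\sigma\sigma}$.

To the same accuracy, the diagrams for $\langle s_\alpha s_\beta\rangle$ are single edges, paths $\alpha$–$\mu$–$\beta$ (allowing $\mu=\alpha,\beta$), and quartics replaced by their $\mathbb E'$-means. By (E1) and (E2), each pair correlation is therefore approximated by a function of $\mathbf J_{\sigma\sigma}$ plus

$$\Theta_{ij}(\tau)=aR_{ij}(\tau)+a^2\Sigma_{ij}(\tau)+Q_{ij\tau}(\mathbf x)\qquad(\tau\le\tau_*),\tag{17}$$

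with $\Theta=0$ at larger lags. At lag zero we keep only $i<j$. Here $Q_{ij\tau}$ is a deterministic quadratic form. Its coefficients are $O(\lambda^\tau/N)$, because the two lags along a path add up to at least $\tau$.

Thus there are functions $b_S$ of $\mathbf J_{\sigma\sigma}$ such that, with probability tending to one, the density is within $N^{-3/2+2\delta}$ in $L^2$ of

$$1+\sum_{|S|=2}(\Theta_S+b_S)\,s_S+\sum_{|S|=4}\Big(\sum_{\{S',S''\}}\Theta_{S'}\Theta_{S''}+b_S\Big)s_S .\tag{18}$$

Here $S$ ranges over sets of recorded points, $s_S=\prod_{\alpha\in S}s_\alpha$, and the inner sum runs over the three pairings of $S$.

Let $\mathsf Q$ have density (18) if this is everywhere at least $1/2$, and be uniform otherwise. With probability tending to one the first case holds, and bounding relative entropy by $\chi^2$ gives

$$\mathrm{KL}\big(\mathbb P(\text{trial}\mid\mathbf J)\,\|\,\mathsf Q\big)\le2N^{-3+4\delta}.\tag{19}$$

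For $\gamma<3$, choose $4\delta<3-\gamma$. By Pinsker's inequality we may draw all trials from $\mathsf Q$ at a cost $o(1)$ in total variation. The data then depend on $\mathbf J$ only through $(\Theta,\mathbf J_{\sigma\sigma})$.

It remains to check that exact knowledge of $\Theta$ reveals nothing through the small terms $Q$. Absorb $Q_{ij\tau}$ into $a^2\Sigma_{ij}(\tau)$. This change of variables leaves $J_{12}$ untouched. In the coordinates $\mathbf x$, it is the identity plus a quadratic map with coefficients $O(N^{-1/2})$. On $|\mathbf x|\le N^{1/10}$ it is injective, has Jacobian $1+o(1)$, and changes $|\mathbf x|^2$ by $o(1)$. It therefore preserves the standard normal law up to $o(1)$ in total variation.

By Lemma 5 we may thus set $Q=0$ and take $\mathbf x$ exactly normal and independent of $\mathbf J_{\sigma\sigma}$. The only observation that then depends on $J_{12}$ is $aJ_{12}+a^2\Sigma_{12}(1)$, and all others are independent of both summands. By (15), the posterior is Gaussian with relative variance

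$$\frac{\lambda^4/(1-\lambda^4)}{1+\lambda^4/(1-\lambda^4)}=\lambda^4.$$

Total variation approximations preserve the risk under truncated squared loss. Removing the truncation gives $\liminf\mathcal E_N\ge\lambda^4$.

For $\gamma>1$, the empirical correlation $\hat C_{12}(1)$ has sampling error $o(N^{-1/2})$ in probability. The estimator

$$\hat J_{12}=\frac{1-\lambda^4}{a}\,\hat C_{12}(1),$$

clipped at a slowly growing multiple of $N^{-1/2}$, attains $\lambda^4$. For $\gamma<1$, (12) bounds the relative entropy of a trial from uniform spins by $O_\prec(N^{-1})$. The data are then asymptotically independent of $\mathbf J$, and $\mathcal E_N\to1$. This proves the first two cases of (4).

## 6 The non-systematic error above $N^3$

Consider a fourth derivative of $W$ at four distinct points. The only admissible diagrams with three edges are *stars*, in which one point is joined to the other three. Let $B$ be the contribution of single quartics. We need to know that $B$ decays in time as fast as the stars do.

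**Lemma 6.** *The cumulant of the spins at four distinct late points equals the sum of the stars and $B$, up to $N^{-2+o(1)}$ in $L^2$. If three points lie at one site, the fourth lies at another, and their times span an interval of length $\tau$, then $\|B\|_{L^2}=O(N^{-3/2}\ell(\tau))$.*

*Proof.* Let $K$ be a fourth derivative tensor of $W$. Each of its four *legs* has a type, $\vartheta$ or $\eta$, and a late time. Let $\tau$ be the span of these times. We trace only over pairs of legs of equal type, and require different times for the first traced pair. Define

$$V_0=N^{-1/2}\big\|\,\|K\|_F\big\|_{L^2},\quad V_1=N^{-1/2}\Big\|\,\big\|\textstyle\sum_kK_{kk\cdot\cdot}\big\|_F\Big\|_{L^2},\quad V_2=N^{-1}\Big|\mathbb E\textstyle\sum_{k,l}K_{kkll}\Big|.$$

All three are $\prec1$ by Lemma 2. We improve this by treating the sites of each entry as visible.

At zero, $\partial_\vartheta\tilde{\mathbb E}(\theta,s)=(a,1)$ and $\partial_\eta\tilde{\mathbb E}(\theta,s)=(0,a)$. By (9), $B$ is therefore obtained from the tensors $K^\sigma$ by replacing each leg at site $i$ as follows:

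$$(\vartheta,t)\to a\mathbf v_i\,(\vartheta,t-1)+\mathbf u_i\,(\eta,t+1),\qquad(\eta,t)\to a\mathbf u_i\,(\eta,t+1).\tag{20}$$

This substitution is contracting. Suppose one of the $V_j$ is at most $\mathcal K\varsigma^e\ell(\tau)$ for the hidden tensors, where $e$ counts legs of type $\eta$. Average over independent $\mathbf u_i,\mathbf v_i$. Relative to its own weight, each free leg multiplies the bound by at most $(\lambda^2+g^2\varsigma^2)^{1/2}$, and each traced pair by at most $\lambda^2+g^2\varsigma^2$. The span shrinks by at most two. The total factor is at most

$$\rho_*=(\lambda^2+g^2\varsigma^2)^2/\lambda^2,$$

which is below 1 for a small fixed $\varsigma>0$. The same holds with $\ell(\tau)$ replaced by a constant.

*Double traces.* Entries $K_{kkkk}$ involve at least two points, so they contribute $O_\prec(N^{-1/2})$ to $V_2$. Take $k\ne l$.

If the last two times agree, the diagrams for $K_{kkll}$ are, up to $O_\prec(N^{-3/2})$, two-edge trees and single quartics. The trees have expectation $\prec N^{-3/2}$ by (E3). A quartic with nonzero mean has $\theta^2$ or $s^2$ at the doubled point. Its weight vanishes, because $\tilde{\mathbb E}\theta^2=0$ and $\tilde{\mathbb E}s^2=1$ whenever only one of $\vartheta,\eta$ is nonzero there.

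If the last two times differ, only $B$ remains. In both cases $V_2$ is at most its image under (20) plus $N^{-1/2+o(1)}$. Iterating $O(\log N)$ times gives $V_2\prec N^{-1/2}$. Each step deletes boundedly many spins and moves times by one, so all estimates stay valid.

By Lemma 2 the double traces themselves are $\prec N^{1/2}$. Consequently, *a quartic on at least three distinct points, all late, has coefficient $\prec N^{-3/2}$.*

Now take a diagram for four distinct points made of a quartic and an edge. Its quartic touches at least three points. If it uses a fifth point more than $n_0$ steps before all four, the edge ends at that point, and (E1) and (E2) apply. Otherwise the bound just proved applies. Either way the diagram has $L^2$ norm at most $N^{-2+o(1)}$. This proves the first claim.

The lags in a tree add up to at least its span. By (16), an entry of $K$ involving $p\le3$ distinct points has $L^2$ norm

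$$O\big(N^{-(p-1)/2}\ell(\tau)\big).\tag{21}$$

For $p=4$ the same holds after subtracting $B$, and $B\prec N^{-3/2}$.

*Full tensors.* By these bounds, entries with a repeated site contribute $O(\ell(\tau))$ to $V_0$. So do the stars in the other entries. The terms $B$ give the image of $V_0$ under (20).

The best constant $\mathcal K$ thus obeys $\mathcal K\le\rho_*\mathcal K'+O(1)$, where $\mathcal K'$ refers to a range enlarged by one time step and four deleted spins. Since $\mathcal K'\le N^{1/10+o(1)}$ always, $O(\log N)$ iterations give $V_0=O(\ell(\tau))$.

*Single traces.* By exchangeability, with $L^2$ norms,

$$V_1\le N^{3/2}\|K_{3312}\|+2N^{1/2}\max(\|K_{1112}\|,\|K_{2212}\|)+N\|K_{2211}\|+\|K_{1111}\|.$$

Everything except the term $B$ of $K_{3312}$ contributes $O(\ell(\tau))$. Split this $B$ into its Gaussian chaoses of degrees four and two in $(\mathbf u,\mathbf v)$. The first is controlled by $V_0$, and the second gives the image of $V_1$ under (20). The same iteration yields $V_1=O(\ell(\tau))$.

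The term $B$ in the statement also has only chaoses of degrees four and two. The bounds on $V_0$ and $V_1$ finish the proof. ∎

We next evaluate a star with center $\alpha$. For a leaf $\beta$, put

$$x_{\alpha\beta}=aR_{\beta\alpha},\qquad y_{\alpha\beta}=a^2\Sigma_{\alpha\beta}+aR_{\alpha\beta}.$$

The first is the part of the correlation caused by the spin at $\alpha$. The second passes through the field at $\alpha$. Their sum is $\langle s_\alpha s_\beta\rangle+O_\prec(N^{-1})$.

Differentiating at the leaf leaves the factor $L_\beta=x_{\alpha\beta}s_\alpha+y_{\alpha\beta}\theta_\alpha/a$. Use

$$\mathbb E_0[s\,\mathcal U\theta]=a,\qquad\mathbb E_0\,\mathcal U\theta^2=0,\qquad\mathbb E_0[s\,\mathcal U\theta^3]=a_3.$$

With leaves $1,2,3$, the star equals

$$\mathbb E_0[s\,\mathcal U(L_1L_2L_3)]-\sum_{\rm cyclic}\mathbb E_0[s\,\mathcal UL_1]\,\mathbb E_0[\mathcal U(L_2L_3)]=-2\prod_\beta(x_{\alpha\beta}+y_{\alpha\beta})+\nu\prod_\beta y_{\alpha\beta},$$

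where $\nu=2+a_3/a^3$. The first product is observable, so we subtract it. By Lemma 6, in $L^2$,

$$\Omega:=\kappa_4+2\sum_\alpha\prod_{\beta\ne\alpha}\langle s_\alpha s_\beta\rangle=\nu\sum_\alpha\prod_{\beta\ne\alpha}y_{\alpha\beta}+B+o(N^{-3/2}),\tag{22}$$

where $\kappa_4$ is the cumulant of the four spins.

The constant $\nu$ is positive for every $g>0$. Indeed, the logistic law is a nondegenerate mixture of centered normals [20]. If $V$ is the mixing variance for $(1+\tanh x)/2$ and $w=(g^2+V)^{-1/2}$, then $a=\sqrt{2/\pi}\,\mathbb Ew$ and $a_3=-\sqrt{2/\pi}\,\mathbb Ew^3$. By Cauchy–Schwarz,

$$\frac{d}{d(g^2)}\log\frac{-a_3}{a^3}=-\frac32\Big(\frac{\mathbb Ew^5}{\mathbb Ew^3}-\frac{\mathbb Ew^3}{\mathbb Ew}\Big)<0,$$

and $-a_3/a^3\to2$ as $g\to0$.

Now put $t=t_0+1$, and let $\Omega_\tau$ be (22) at the points

$$(2,t),\qquad(1,t+1),\qquad(2,t-1),\qquad(2,t+\tau),\qquad2\le\tau\le n+1,$$

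with $n$ fixed. Write $c_\tau=aR_{22}(\tau)+a^2\Sigma_{22}(\tau)$. At leading order, the star centered at $(2,t)$ contributes

$$\nu\cdot a^2\Sigma_{12}(1)\cdot c_1\cdot a^2\Sigma_{22}(\tau).$$

This contains exactly the unwanted term of (5). To isolate it, multiply (22) by $N\lambda^{-2\tau}c_\tau$ and average over $\tau$. By Lemma 5, the edges converge jointly to independent Gaussians with variances (15). The terms behave as follows.

- For the center $(2,t)$, the average of $N\lambda^{-2\tau}a^2\Sigma_{22}(\tau)c_\tau$ has limiting mean $\lambda^4/(1-\lambda^4)$ and variance $O(1/n)$.
- For the centers $(1,t+1)$ and $(2,t-1)$, the varying factors are $\Sigma_{21}(\tau-1)c_\tau$ and $\Sigma_{22}(\tau+1)c_\tau$. In the limit they are centered and uncorrelated in $\tau$, so their averages have variance $O(1/n)$.
- The star centered at $(2,t+\tau)$ has size $\lambda^{3\tau}N^{-3/2}$, and contributes $O(N^{-3/2}/n)$.

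For the terms $B_\tau$, apply Wick's theorem to $\mathbb E'[B_\tau B_{\tau'}c_\tau c_{\tau'}]$. Each $B$ contains exactly one vector belonging to spin 1, so the two are always linked. Each $c$ is centered, so it is linked to another factor. The only disconnected contractions thus separate the two $B$'s from the two $c$'s. There are six pairs, and Lemma 2 gives

$$\mathbb E'[B_\tau B_{\tau'}c_\tau c_{\tau'}]=\mathbb E'[B_\tau B_{\tau'}]\,\mathbb E'[c_\tau c_{\tau'}]+O_\prec(N^{-5}).$$

By (E3) and Lemma 6, the average of $N\lambda^{-2\tau}B_\tau c_\tau$ has second moment $N^{-3}(O(1/n)+o(1))$.

We arrive at the estimator

$$\boxed{\ \hat J_{12}=\frac1a\Big[C_{12}(1)-\frac{N(1-\lambda^4)}{\nu\lambda^4\,C_{22}(1)}\cdot\frac1n\sum_{\tau=2}^{n+1}\lambda^{-2\tau}\,\Omega_\tau\,C_{22}(\tau)\Big].\ }\tag{23}$$

Since $\sqrt N\,C_{22}(1)$ has a nondegenerate Gaussian limit, $\sqrt N(\hat J_{12}-J_{12})\to0$ in probability when $N\to\infty$ and then $n\to\infty$.

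For $\gamma>3$, averaging over trials estimates every moment in (23) to within $o(N^{-3/2})$ in probability. The conclusion therefore holds for the empirical version as well. Clipping at a large multiple of $N^{-1/2}$ turns it into $\mathcal E_N\to0$. This completes the proof of Theorem 1. ∎

## 7 The uninterrupted record

To prove Theorem 2, we show that for small $g$ both the network and the observer forget the distant past.

Let $\mathcal P$ be the transition operator and $\pi$ its stationary law. Write $\operatorname{var}_x$ for the variance after one step from $x$. Let $|\nabla f|^2(x)=\frac14\sum_j(f(x)-f(x^j))^2$, where $x^j$ has spin $j$ flipped. With probability tending to one, $\|\mathbf J\|\le3g\le1$.

The one-step likelihood ratio of $x^j$ to $x$ is $\prod_i(1+b_{ij}\xi_i)$. Here the $\xi_i$ are the standardized new spins, and

$$b_{ij}=\frac{\sinh(-2x_jJ_{ij})}{\cosh(h_i-2x_jJ_{ij})}=-\frac{2x_jJ_{ij}}{\cosh h_i}+O(J_{ij}^2).$$

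The Schur test gives $\|b\|=O(g)$. The covariance matrix of these ratios is dominated by $\sum_{k\ge1}(b^\top b)^{\circ k}/k!$, with entrywise powers, so its norm is $O(g^2)$. Bessel's and the Efron–Stein inequalities give

$$|\nabla\mathcal Pf|^2(x)\le\varkappa\operatorname{var}_xf\le\varkappa\,\mathcal P|\nabla f|^2(x),\qquad\varkappa=O(g^2).$$

Two consequences follow. After $t$ steps the law is within $2N\varkappa^{t/2}$ of $\pi$ in total variation. Also,

$$\operatorname{var}_\pi\mathcal Pf=\sum_{t\ge1}\pi(\operatorname{var}_x\mathcal P^tf)\le\frac\varkappa{1-\varkappa}\operatorname{var}_\pi f.\tag{24}$$

Stationary moments thus agree with those of a trial to all polynomial orders, and their time averages have variance $O(1/L)$. This gives the upper bounds in (4).

For the lower bounds, let $f$ be the density, relative to $\pi$, of the current state given the visible past. On observing the event $E$ that specifies the current visible spins, $f$ becomes $\mathcal P^*(1_Ef)/\pi(1_Ef)$, where $\mathcal P^*$ is the adjoint in $L^2(\pi)$.

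By (12), $\pi(E)\ge2^{-P-1}$ for all such $E$, with probability tending to one. On the ball $\|f-1\|_{L^2(\pi)}\le2^{-P-2}$, the conditioning step is bounded and Lipschitz with constants depending only on $P$. By (24), for small $g$ the full update preserves this ball and halves distances. Predicting from the last $t_0$ observations instead of the whole past therefore costs $O(4^{-t_0})$ in relative entropy per step.

Take $\mathsf Q$ from (18) with $T=t_0+1$. Use its conditional probabilities to define a Markov chain of order $t_0$. By continuity of entropy, (19) holds for the stationary window up to a superpolynomially small error. The chain rule then bounds the relative entropy of the whole record from this chain by $O(LN^{-3+4\delta})$. With uniform spins in place of $\mathsf Q$, the bound is $LN^{-1+o(1)}$. The rest of Section 5 applies unchanged. ∎

## 8 Discussion

In the heavily subsampled setting of Theorem 1, the error floor found in [1] belongs to the data for every length $N^\gamma$ with $1<\gamma<3$. In that range, modeling the hidden population brings no asymptotic gain over rescaling, even if its internal couplings are known. The floor is $\lambda^4\approx g^4$ for weak couplings, in agreement with [1]. It stays below $4/\pi^2$ at every strength, so the rescaled estimate always explains more than 59% of the variance of the coupling.

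The floor is nevertheless not a failure of identifiability. A binary spin differs from the field that produced it, and fourth cumulants detect which of the two a correlation passes through. Beyond $N^3$ this is enough, and two spike trains suffice.

Our estimators use $g$ and $N$, but for $\gamma>1$ both can be estimated from a single spin. By Lemma 5, $\log|C_{11}(\tau)|$ is asymptotically

$$\tau\log\lambda-\tfrac12\log\big(N(1-\lambda^4)\big)+\log|Z_\tau|,$$

with independent standard normals $Z_\tau$. A straight-line fit over a slowly growing number of lags, similar in spirit to [21], gives $\hat\lambda\to\lambda$ and $\hat N/N\to1$ in probability. Since $\lambda$ increases strictly with $g$, this addresses, within the model, the question in [1] of how strongly coupled the observed system is.

We have not treated the critical exponents $\gamma=1$ and $\gamma=3$, polynomially many visible spins, or external fields. For a single uninterrupted record, the strongly coupled case remains open.
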